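# Zero-Run Privacy Auditing from the Symmetries of the Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A Zero-Run audit lower-bounds the privacy parameters of an algorithm from one finished model. Existing audits of this kind rest on assumptions about the distributions of members and non-members. We ask whether the algorithm's own randomness can replace these assumptions. It can when the learner commutes with a group, as DP-SGD from a symmetric initialization does with feature rotations or vocabulary permutations. Given the training set, we build *knockoff non-members* that turn the release into an exact sample from a randomized One-Run experiment. The audit is valid in finite samples for fixed, arbitrary data, with no independence, overlap or propensity model.

We then determine how much any symmetry-based audit can certify. For a Gaussian release on well-conditioned, incoherent data, the answer is asymptotically the largest distance from its mean to the span of all records but one, divided by the noise level. Knockoffs attain this value. For the noisy sum of $n$ random unit vectors in dimension $d$, it is a fraction $\sqrt{(1-n/d)_+}$ of the true privacy parameter.

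## 1 Introduction

Every privacy audit needs a source of randomness against which to calibrate its error probability. One-Run audits flip coins before training to decide which records to include [2, 3]. An auditor who arrives after training cannot do this. The Zero-Run framework of Cebere et al. [1] therefore takes its randomness from the data. It assumes i.i.d. members and non-members, and corrects for the shift between them with a propensity score.

Cebere et al. document the costs of this choice. The propensity model can be refuted but generally not verified. The audit loses its power when the two populations do not overlap. Synthetic non-members are often easy to recognize, and making them preserve the dependencies between records is left as an open challenge.

Their impossibility result suggests another route. Its proof uses a private algorithm with the support of the member distribution written into its code. Gradient descent from a Gaussian initialization has no such knowledge, since it treats every orthonormal basis of the feature space alike. We therefore ask:

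> *Can an auditor build non-members that are interchangeable with members for the learner, whatever the data distribution? If so, how much leakage can be certified this way?*

**Contributions.**

1. **Randomization after Training (Section 4).** A symmetry that moves one record and fixes the others produces a model trained on a neighboring dataset, at no cost. A commuting family of such symmetries simulates a One-Run experiment exactly. For rotations, we obtain the family from the fixed-X knockoffs of Barber and Candès [8].
2. **The Exact Certifiable Level (Section 5).** For Gaussian releases, we show that knockoffs are optimal, including the constant. The upper bound is our main technical result. It constructs a second symmetric algorithm that is private at the certified level on *all* inputs and has exactly the same output law on the given one.
3. **The Counterpart of Overlap (Section 6).** Auditing $(\varepsilon,\delta)$-DP requires a symmetry that moves only $O(1+\log(1/\delta)/\varepsilon)$ records, and this order is tight.

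Our assumptions are incomparable with those of [1]. We assume nothing about how the data arose, but the auditor must know the training set and a symmetry of the learner.

## 2 Background on Differential Privacy and Privacy Auditing

**Differential Privacy.** A dataset is a tuple $D=(x_1,\dots,x_n)\in(\mathcal X\cup\{\bot\})^n$, where $\bot$ marks an empty slot and slots act as record identifiers. Two datasets are adjacent if one is obtained from the other by emptying a slot. An algorithm $\mathcal A$ with outputs in $\Theta$ is $f$-DP [11] if
$$\mathbb P(\mathcal A(D)\in E)\le \bar f\big(\mathbb P(\mathcal A(D')\in E)\big)$$
for all events $E$ and adjacent $D,D'$. Here $\bar f=1-f$ is concave and nondecreasing. The choice $\bar f(u)=\min(1,e^\varepsilon u+\delta)$ gives $(\varepsilon,\delta)$-DP, and $\bar f(u)=\Phi(\Phi^{-1}(u)+\mu)$ gives $\mu$-GDP. Adding $\mathcal N(0,\sigma^2\mathrm{Id})$ noise to a statistic of Euclidean sensitivity $s$ is $(s/\sigma)$-GDP.

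Replacing a record takes two adjacency steps, so it obeys the same inequality with $\bar f_2=\bar f\circ\bar f$. For pure DP and GDP, this doubles the parameter.

**One-Run Auditing.** A One-Run audit tests the privacy, under single bit flips, of a mechanism whose input is a vector in $\{\pm1\}^m$. It runs the mechanism once on a uniform vector $S$, guesses at most $r$ bits from the output, and rejects if too many guesses are correct [2, 3].

## 3 Symmetry-Based Auditing Framework

Let a group $G$ act measurably on $\mathcal X$ and $\Theta$. It acts on datasets slot by slot, fixing $\bot$.

**Assumption 3.1 (Equivariance).** For all $g\in G$ and all datasets $D$, the outputs $\mathcal A(gD)$ and $g\mathcal A(D)$ have the same law.

The following standard observation (compare [10]) lets an auditor check this from a description of the training procedure.

**Proposition 3.2.** *Suppose that $G$ acts on parameters by linear isometries, that the loss is differentiable with $\ell(g\theta,gx)=\ell(\theta,x)$, and that the initialization has a $G$-invariant law. If batches are chosen by slot, then SGD and DP-SGD are equivariant, with or without momentum and weight decay.*

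There are two main examples.

- **Rotations.** Take $G=O(d)$, acting on features and leaving labels unchanged. This covers any network whose first layer is fully connected and initialized at zero or with i.i.d. centered Gaussians. It also covers such heads trained on frozen features.
- **Vocabulary permutations.** These apply to language models trained from scratch with i.i.d. token parameters. The action permutes coordinates, so Adam is equivariant too.

**Definition 3.3 (Validity).** An audit sees $(D,\theta)$, where $\theta=\mathcal A(D)$. It is *$p$-valid* for $f$-DP if it rejects with probability at most $p$, for every $D$ and every equivariant $f$-DP algorithm. A bound $\hat\mu$ is $p$-valid if $\mathbb P(\hat\mu>\mu)\le p$ for every $D$, every $\mu$ and every equivariant $\mu$-GDP algorithm.

These probabilities are over the coins of the algorithm and the auditor only. The records may be dependent, curated or adversarial.

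**Definition 3.4 (Knockoffs).** Let $I\subset[n]$ be a set of $m$ occupied slots. A *knockoff system* is a family $(g_i)_{i\in I}$ of commuting involutions in $G$ such that $g_ix_j=x_j$ for all $j\in[n]\setminus\{i\}$. The knockoff of $x_i$ is $\tilde x_i=g_ix_i$.

**Knockoff Auditing.** The audit has three steps.

1. ***(Knockoff Construction)*** Without looking at $\theta$, choose a knockoff system and a number of guesses $r\le m$.
2. ***(Membership Inference)*** Compute statistics $Z_i(\theta)$, $i\in I$, such that replacing $\theta$ by $g_i\theta$ negates $Z_i$ and preserves the others. For an invariant loss, $Z_i=\ell(\theta,\tilde x_i)-\ell(\theta,x_i)$ qualifies and needs two black-box queries.
3. ***(Audit Evaluation)*** Select the $r$ indices with the largest $|Z_i|$, breaking ties by index. Let $C$ count those with $Z_i>0$. Reject if $C$ is too large.

## 4 Exact Randomization via Knockoff Non-Members

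For $s\in\{\pm1\}^I$, let $D_s$ be $D$ with $x_i$ replaced by $\tilde x_i$ whenever $s_i=-1$. Let $g_s=\prod_{i:s_i=-1}g_i$.

**Theorem 4.1 (Post-Hoc Randomization).** *Let $\mathcal A$ be equivariant, let $\theta=\mathcal A(D)$, and let $S$ be uniform and independent of $\theta$. Then*
$$(S,\;g_S\theta)\ \overset{d}{=}\ (S,\;\mathcal A(D_S)),$$
*and $C$ is the number of correct guesses of an attack in this One-Run experiment. If $\mathcal A$ is $f$-DP, then $s\mapsto\mathcal A(D_s)$ is $f_2$-DP under bit flips, and for every $v\in[r]$,*
$$\mathbb P(C\ge v)\le\frac mv\,\bar f_2\Big(\frac{r-v+1}{m}\Big).\tag{1}$$
*In particular, the following bound, taken to be $0$ when $C=0$, is $p$-valid:*
$$\hat\mu=\frac12\Big[\Phi^{-1}\Big(\frac{pC}{m}\Big)-\Phi^{-1}\Big(\frac{r-C+1}{m}\Big)\Big]_+.\tag{2}$$

The proof is in Appendix A. In the simulated experiment, each member and each knockoff has propensity exactly $1/2$, so every One-Run audit of $f_2$ applies without correction. Inequality (1) is the first step of the recursion of Mahloujifar et al. [3]. It suffices for our asymptotic results, although their full recursion is preferable at finite $m$.

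**Token Knockoffs.** Suppose each audited record contains a token found in no other record. Let $g_i$ exchange that token with one absent from the whole dataset, using a different absent token for each $i$. These disjoint transpositions form a knockoff system.

**Rotation Knockoffs.** The obvious choice reflects $x_i$ across the span of the other records, but these reflections generally do not commute. Unused dimensions repair this.

Fix nonzero weights $(a_i)_{i\in I}$, which affect only the audit's power. Project the vectors $a_ix_i$, $i\in I$, orthogonally to $\operatorname{span}\{x_j:j\notin I\}$, and collect the results as the columns of $R$. Put $H=R^\top R$ and $\tau_I=\sqrt{\lambda_{\min}(H)}$.

**Proposition 4.2.** *Suppose $\tau_I>0$ and $d\ge\operatorname{rank}(D)+m$. Let $U$ have $m$ orthonormal columns, all orthogonal to every record. Then the columns $w_i$ of*
$$W=\tau_IRH^{-1}+U(\mathrm{Id}-\tau_I^2H^{-1})^{1/2}$$
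*are orthonormal, with $\langle w_i,a_ix_i\rangle=\tau_I$ and $\langle w_i,x_j\rangle=0$ for $j\ne i$. Hence the reflections $g_i=\mathrm{Id}-2w_iw_i^\top$ form a knockoff system, and $Z_i=\langle w_i,\theta\rangle$ is admissible in Step 2.*

This is the equicorrelated construction of [8], with records in place of regression covariates. Swapping any subset of members with their knockoffs preserves every inner product between records. For rotation-equivariant learners, this meets the challenge of [1] of preserving cross-record dependencies.

## 5 The Certifiable Level of a Gaussian Release

We now take $G=O(d)$ and unit vectors $x_1,\dots,x_n$. Suppose that on this dataset the release is
$$\theta\sim\mathcal N\Big(\sum_{i=1}^n a_ix_i,\ \sigma^2\mathrm{Id}\Big),\qquad |a_i|\le1,\tag{3}$$
with $\sigma>0$ fixed. The coefficients may depend on $D$. Thus (3) covers noisy sums and, after rescaling, output perturbation of ridge-regularized linear models. Define
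$$\tau_i=\operatorname{dist}\big(a_ix_i,\ \operatorname{span}\{x_j:j\ne i\}\big).$$
This is also the distance from the mean of $\theta$ to that span.

**Definition 5.1 (Certifiable level).** A sequence of datasets and releases has *certifiable level* $\mu^\star$ if the following hold for all $p\in(0,1)$ and $\eta>0$.

- Some $p$-valid bound satisfies $\mathbb P(\hat\mu\ge\mu^\star-\eta)\to1$.
- For all large $n$, every $p$-valid bound satisfies $\mathbb P(\hat\mu>\mu^\star+\eta)\le p$.

The next condition is used only to identify this level. Validity never depends on it.

**Assumption 5.2 (Regular datasets).** As $n\to\infty$, we have $d-n\to\infty$. The Gram matrix $K$ and its inverse have bounded operator norms, and $\max_{i\ne j}|(K^{-1})_{ij}|=o(n^{-1/4})$.

**Theorem 5.3 (Optimality of Knockoffs).** *Suppose that Assumption 5.2 holds and that, for each fixed $k$, the $k$-th largest of the $\tau_i$ converges to the same limit $\tau$. Then the release (3) has certifiable level $\tau/\sigma$, and the knockoff bound (2) attains it.*

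**Corollary 5.4.** *Let the records be independent uniform unit vectors, with $n/d\to\gamma\in(0,\infty)$. Release their sum with the Gaussian mechanism of parameter $\mu=1/\sigma$. For almost every sequence of datasets, the certifiable level is*
$$\mu\sqrt{(1-\gamma)_+}.$$

**A More Private Twin.** The upper bound must hold against every audit, including those that use symmetries moving many records at once. We obtain it by constructing an algorithm that no audit can distinguish from the real one.

**Theorem 5.5 (Equivariant Extension).** *Let $X$ have unit columns $x_1,\dots,x_n$. Let $|a_i|\le1$, $L\ge1$ and $\eta\in(0,1]$. Suppose that $B\in\mathbb R^{n\times n}$ has zero diagonal and*
$$\|X\|,\|B\|\le L,\qquad \max_{i,j}|B_{ij}|\le\eta^{5/2}n^{-1/4},\qquad \max_i\Big\|a_ix_i-\sum_jB_{ij}x_j\Big\|\le\tau.$$
*Then there is an $O(d)$-equivariant map $q$ from all $n$-slot datasets to $\mathbb R^d$, with $q(D)=\sum_ia_ix_i$ and sensitivity at most $\tau+13L^2\eta$.*

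An equivariant algorithm cannot hard-code the records, but it can hard-code their Gram matrix. It can then impute a missing record from the others, so only the residual has to be hidden by noise. The difficulty is to keep this sensitivity on datasets where many records are missing or adversarial. Appendix B does this with a stable choice of mutually consistent records.

The twin $q+\mathcal N(0,\sigma^2\mathrm{Id})$ has exactly the law (3) on $D$. The upper bound therefore holds even for an auditor who sees arbitrarily many independent runs on $D$.

**Controlled Gaussian Mechanism.** In the synthetic benchmark of [1], the members are distinct standard basis vectors, so every $\tau_i$ equals $1$. The corrected audits of [1] lose power there as the shift grows. The knockoff audit uses $\tilde x_i=-x_i$ and is unaffected by the shift. It asymptotically certifies the full $\mu$.

**Interpolation.** Suppose the mean in (3) is the minimum-norm interpolator of the labels. Its projection onto $\operatorname{span}\{x_j:j\ne i\}$ still fits the other labels, so it is the leave-one-out interpolator. Hence $\tau_i/\sigma$ is exactly the leakage that retraining without record $i$ would measure. Under the hypotheses of Theorem 5.3, knockoffs match leave-one-out retraining.

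## 6 Failure Modes

**Rigid datasets.** Define the *rigidity* $\Delta(D)$ as the least number of records moved by any $g\in G$ with $gD\ne D$, and as $\infty$ if there is no such $g$. For rotations, it is the least number of records whose deletion lowers the rank. Records in general position have $\Delta=\max(1,n-d+1)$.

**Theorem 6.1 (Rigidity Threshold).** *Let $\varepsilon>0$, $\delta\in(0,1)$ and $t=\lceil\varepsilon^{-1}\log(1/\delta)\rceil$.*

1. *For any group, if $\Delta(D)\ge4t+5$, then every $p$-valid audit of $(\varepsilon,\delta)$-DP rejects every equivariant algorithm on $D$ with probability at most $p$.*
2. *For $G=O(d)$, suppose that $D$ does not span $\mathbb R^d$ and that $\delta\,(e^{\varepsilon\Delta(D)}-1)/(e^\varepsilon-1)\le p$. Then some $p$-valid audit rejects, with probability one on $D$, the algorithm that publishes its input.*

Small rigidity thus plays the role that overlap plays in [1]. Dense data with $n\gg d$ are rigid, and symmetry alone cannot audit them. The method suits high-dimensional features and records with rare tokens.

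**Unknown training records.** Proposition 4.2 uses only the span of the unaudited records. Some knowledge of this kind is necessary. Appending $4t+4$ generic vectors from the span of $D$ raises the rigidity to at least $4t+5$: after any $4t+4$ deletions, the surviving new vectors restore the rank. Apply Theorem 6.1(1) to an algorithm that ignores the new slots. It follows that an audit which must remain valid in the presence of $4t+4$ arbitrary unknown records has no power.

**Broken symmetry.** Adam and convolutional first layers are not equivariant under all rotations, and pretrained embeddings break vocabulary symmetry. A rejection refutes the conjunction of equivariance and privacy, where privacy is claimed on a domain containing the knockoffs. A claim to have run DP-SGD as in Proposition 3.2 implies both.

## 7 Related Work

**Observational Privacy Auditing.** PANORAMIA [4] and Zero-Run auditing [1] require a bound on, or a model of, the shift between members and non-members. Tang et al. [6] reduce this shift by rewriting and filtering. Yang et al. [5] transport attack scores under a conditional invariance assumption. Rossi et al. [7] use identifiers, such as hashes, whose distribution is known. To our knowledge, Theorem 4.1 gives the first post-hoc DP audit with no probabilistic assumption on the data.

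**Symmetry and Knockoffs.** Ng [10] uses rotation invariance of learners to prove sample complexity lower bounds. Closest in spirit to our reduction, Zhu et al. [9] use equivariance under permutations of hidden units to test exactly whether two models were trained independently. Their group does not act on records. The matrix in Proposition 4.2 and the sign-flip property in Step 2 come from [8]. Perturbed texts have served as references for membership inference [13] and as knockoffs for false discovery control [12], where the guarantee depends on the quality of the generator.

**Extending Private Algorithms.** Lipschitz extension is an established tool in DP [15]. Pure DP algorithms extend from any subset of inputs at a factor-two cost [16]. Theorem 5.3 needs a vector-valued extension with no constant-factor loss. Our construction borrows soft filtering by pairwise agreement [17] and the stability of greedy matchings under vertex deletion [18]. Theorem 6.1(1) adapts propose-test-release [14].

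## 8 Discussion & Conclusion

**Practical guidelines.** The auditor should identify the group from the architecture, initialization and optimizer. The set $I$, the statistics and $r$ should be fixed before querying the model. The quantities $\tau_i$ and $\tau_I$ can be computed from the data and the weights, so the audit's power can be assessed in advance.

**Limitations.** Our results are theoretical, and we report no experiments. Validity covers nonlinear networks, but we prove optimality only for Gaussian releases on regular or random data. The certifiable level of a general DP-SGD trajectory remains open.

Within this scope, a finished model already contains a randomized experiment. For Gaussian releases, that experiment exposes exactly the part of each record's contribution that the other records cannot reconstruct linearly.

## Ethical Considerations

This work uses no personal data. The audit presupposes access to the training set and gives no means of recovering unknown records.

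## Appendix A: Validity of Knockoff Auditing

### A.1 Proof of Proposition 3.2

Since $g$ is a linear isometry, invariance of the loss gives $\nabla\ell(g\theta,gx)=g\nabla\ell(\theta,x)$. Couple the runs on $D$ and $gD$ by using the same batches and applying $g$ to the initialization and to each Gaussian noise vector. This preserves their laws. Norm clipping and linear combinations commute with $g$. By induction, each iterate of the second run is $g$ applied to the corresponding iterate of the first. ∎

### A.2 Proof of Theorem 4.1

If $j\notin I$ or $s_j=1$, every factor of $g_s$ fixes $x_j$. Otherwise, commutativity lets us apply $g_j$ last, which gives $g_sx_j=\tilde x_j$. Thus $g_sD=D_s$, and equivariance gives $g_s\theta\overset d=\mathcal A(D_s)$ for every $s$. Flipping one bit replaces one record, so this mechanism is $f_2$-DP.

We have $Z_i(g_S\theta)=S_iZ_i(\theta)$. The selected set $\mathcal T$ depends only on the $|Z_i|$, so it is the same for $\theta$ and $g_S\theta$. Consider the attack that guesses $\operatorname{sign}Z_i(g_S\theta)$ for $i\in\mathcal T$. It is correct exactly when $Z_i(\theta)>0$, so it makes $C$ correct guesses.

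To prove (1), let $E_i\subset\Theta$ be the event $\{i\in\mathcal T,\ Z_i>0,\ C\ge v\}$. Since $g_i\theta\overset d=\mathcal A(g_iD)$,
$$\mathbb P(\theta\in E_i)\le\bar f_2\big(\mathbb P(g_i\theta\in E_i)\big).$$
If $g_i\theta\in E_i$, then $i\in\mathcal T$, $Z_i(\theta)<0$ and $C(\theta)\ge v-1$. For a given $\theta$, at most $r-v+1$ indices satisfy these conditions. As $\bar f_2$ is concave and nondecreasing,
$$v\,\mathbb P(C\ge v)\le\sum_{i\in I}\mathbb P(\theta\in E_i)\le m\,\bar f_2\Big(\frac{r-v+1}m\Big).$$

For $\mu$-GDP, the event $\hat\mu>\mu$ means that $C\ge1$ and $pC/m>\bar f_2((r-C+1)/m)$. This condition is monotone in $C$. If some value satisfies it, apply (1) with the least such value $v$ to obtain $\mathbb P(\hat\mu>\mu)\le p$. ∎

### A.3 Proof of Proposition 4.2

The square root exists because $H\succeq\tau_I^2\mathrm{Id}$. The columns of $R$ lie in the span of the records, so $U^\top R=0$. Therefore
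$$W^\top W=\tau_I^2H^{-1}+\mathrm{Id}-\tau_I^2H^{-1}=\mathrm{Id}.$$
For $j\notin I$, both $R^\top x_j$ and $U^\top x_j$ vanish. For $j\in I$, the vector $R^\top(a_jx_j)$ is column $j$ of $H$. Hence $W^\top(a_jx_j)$ is $\tau_I$ times the $j$-th basis vector. Reflections along orthonormal vectors commute, and each negates only its own coordinate $\langle w_i,\theta\rangle$. ∎

## Appendix B: Proof of Theorem 5.5

Set $b=\eta^{5/2}n^{-1/4}$, $k_0=\lceil\sqrt n/\eta\rceil$ and $k_1=k_0/\eta\ge k_0$. Since $k_0\le2\sqrt n/\eta$,
$$\sqrt n/k_0\le\eta,\qquad b\sqrt{k_0}\le\sqrt2\,\eta^2,\qquad b\sqrt{k_1}\le\sqrt2\,\eta.\tag{4}$$

### B.1 Construction

Let $Y=(y_1,\dots,y_n)$ be any dataset. Treat records whose norm is not $1$ as empty slots. Two occupied slots $i,j$ *conflict* if $\langle y_i,y_j\rangle\ne\langle x_i,x_j\rangle$. On a conflict-free set $T$ of occupied slots the two Gram matrices agree, so for any coefficients $c$,
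$$\Big\|\sum_{j\in T}c_jy_j\Big\|=\Big\|\sum_{j\in T}c_jx_j\Big\|\le L\|c\|.\tag{5}$$

*The core.* Start with the set of occupied slots and scan all pairs in lexicographic order. Whenever both slots of a conflicting pair remain, delete both. The surviving set $J$ is conflict-free. Let $k=n-|J|$.

*The weights.* Put $u_i=0$ for an empty slot. For an occupied slot with $\deg(i)$ conflicts, let $u_i$ be $2-\deg(i)/k_1$, clipped to $[0,1]$.

*The map.* Let $h=B^\top(\mathbf 1-u)$, and let $\psi$ denote clipping to $[-\eta,\eta]$. Define
$$q_0(Y)=\sum_{i:u_i>0}u_ia_iy_i+\sum_{j\in J}\psi(h_j)\,y_j,\qquad q(Y)=(1-k/k_0)_+\,q_0(Y).$$

All coefficients depend only on inner products and on which slots are occupied, so $q$ is equivariant. At $D$ we have $J=[n]$, $u=\mathbf 1$ and $h=0$. Hence $q(D)=\sum_ia_ix_i$.

### B.2 Intermediate Results

**Lemma B.1.** *If $Y'$ is obtained from $Y$ by filling the empty slot $\ell$ with a unit vector, then their cores differ by exactly one element.*

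*Proof.* Run the two scans together. Both may use the conflicts of $Y'$, since $\ell$ is never available in the scan of $Y$. Initially the remaining sets differ by one element. If a pair is deleted in both scans or in neither, the difference is unchanged. If it is deleted in only one scan, it consists of the extra element and one common element. That common element then becomes the sole difference. ∎

**Lemma B.2.** *Suppose $k\le k_0$, and let $\tau'=\tau+5L\eta$. Then:*

1. *$u_j=1$ for all $j\in J$, and $\|h\|\le L\sqrt{k_0}$.*
2. *If $u_i>0$, the residual $v_i=a_iy_i-\sum_{j\in J}B_{ij}y_j$ satisfies $\|v_i\|\le\tau'$.*
3. *$\|q_0(Y)\|\le\tau'k+3L^2\sqrt n$.*

*Proof.* (1) A slot of $J$ conflicts only with slots outside $J$. Its degree is therefore at most $k\le k_1$, so its weight is $1$. Thus $\|\mathbf 1-u\|\le\sqrt{k_0}$.

(2) Let $T$ consist of the slots of $J\setminus\{i\}$ that do not conflict with $i$. Since $\deg(i)<2k_1$, the set $T\cup\{i\}$ omits at most $2k_1$ slots of $J$ and at most $3k_1$ slots of $[n]$. Apply (5) to $T\cup\{i\}$ and, separately, to the rest of $J$. Using $B_{ii}=0$ and (4),
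$$\|v_i\|\le\Big\|a_ix_i-\sum_{j\in T}B_{ij}x_j\Big\|+Lb\sqrt{2k_1}\le\tau+Lb\sqrt{3k_1}+Lb\sqrt{2k_1}\le\tau'.$$

(3) By (1),
$$q_0=\sum_{j\in J}\big(a_j+\psi(h_j)\big)y_j+\sum_{i\notin J,\ u_i>0}u_iv_i+\sum_{j\in J}\Big(\sum_{i\notin J}u_iB_{ij}\Big)y_j.$$
By (5) and part (2), the three norms are at most $2L\sqrt n$, $\tau'k$ and $L^2\sqrt k$. ∎

### B.3 Sensitivity

Take $Y,Y'$ as in Lemma B.1, and mark the quantities of $Y'$ with primes. If $k,k'\ge k_0$, both values of $q$ vanish. Otherwise $k,k'\le k_0$, because $|k-k'|=1$. Lemma B.2 then applies to both datasets.

*Change in the weights.* Let $z_i=u_i'-u_i$ for $i\ne\ell$, and $z_\ell=0$. Each degree changes by at most one, so $|z_i|\le1/k_1$. Moreover $z$ vanishes on $J\cap J'$, whose complement has $\max(k,k')\le k_0$ elements. Hence $\|z\|\le\|z\|_1\le\eta$, and
$$h_j'-h_j=-u_\ell'B_{\ell j}-(B^\top z)_j.$$

*Effect of clipping.* Write $\psi(h_j')-\psi(h_j)=t_j(h_j'-h_j)$ with $t_j\in[0,1]$. We may take $t_j=1$ unless $|h_j|$ or $|h_j'|$ exceeds $\eta$. By Lemma B.2(1), there are at most $2L^2k_0/\eta^2$ such indices. Therefore
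$$\psi(h_j')-\psi(h_j)=-u_\ell'B_{\ell j}+\nu_j,\qquad \nu_j=(1-t_j)u_\ell'B_{\ell j}-t_j(B^\top z)_j,$$
and (4) gives
$$\|\nu\|\le\sqrt2\,Lb\sqrt{k_0}/\eta+L\eta\le3L\eta.$$

*Change in $q_0$.* Let $j^*$ be the element by which the cores differ. Then
$$q_0(Y')-q_0(Y)=u_\ell'v_\ell'+\sum_{i:z_i\ne0}z_ia_iy_i+\sum_{j\in J'}\nu_jy_j\pm\psi(h_{j^*})\,y_{j^*},$$
where the first term is zero if $u_\ell'=0$. The norm is at most $\tau'+\eta+3L^2\eta+\eta\le\tau'+5L^2\eta$.

*Change in $q$.* Relabel the two datasets as $Y_-$ and $Y_+$, with counts $\kappa$ and $\kappa+1\le k_0$. Then
$$q(Y_-)-q(Y_+)=\Big(1-\frac{\kappa+1}{k_0}\Big)\big(q_0(Y_-)-q_0(Y_+)\big)+\frac{q_0(Y_-)}{k_0}.$$
By Lemma B.2(3) and (4), its norm is at most
$$\Big(1-\frac{\kappa+1}{k_0}\Big)(\tau'+5L^2\eta)+\frac{\kappa}{k_0}\tau'+3L^2\eta\ \le\ \tau+13L^2\eta.\qquad∎$$

## Appendix C: Certifiable Levels

### C.1 Power of the Knockoff Bound

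**Lemma C.1.** *Fix $p\in(0,1)$ and $0<\mu<\lambda$. Suppose that $Z_i\ge\lambda+\zeta_i$ for all $i\in I$, where the $\zeta_i$ are independent standard Gaussians. With $r=\lceil\sqrt m\rceil$, the bound (2) satisfies $\mathbb P(\hat\mu\ge\mu)\to1$ as $m\to\infty$.*

*Proof.* Define $t$ by $\Phi(\lambda-t)=2r/m$, so that $t\to\infty$. By Chebyshev's inequality, with probability tending to one at least $r$ indices have $\zeta_i\ge t-\lambda$, and hence $Z_i\ge t$. On that event, every selected index with $Z_i\le0$ has $Z_i\le-t$. Thus
$$r-C\le N:=\#\{i:\zeta_i\le-t-\lambda\}.$$

For fixed $c<c'$, we have $\Phi(c-t)/\Phi(c'-t)\to0$. Markov's inequality therefore gives $N=o_P(r)$ and $N/m=o_P(\Phi(-t-\mu))$. Also $1/m=o(\Phi(-t-\mu))$, because
$$\log\Phi(-t-\mu)\sim\log\Phi(\lambda-t)\sim-\tfrac12\log m.$$
So, with probability tending to one,
$$\frac{r-C+1}m\le\Phi(-t-\mu),\qquad\frac{pC}m\ge\frac p4\,\Phi(\lambda-t)\ge\Phi(\mu-t).$$
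Substituting in (2) gives $\hat\mu\ge\mu$. ∎

### C.2 Proof of Theorem 5.3

Let $\Omega=K^{-1}$ and $b=\max_{i\ne j}|\Omega_{ij}|$. The distance from $x_i$ to the span of the other records is $\Omega_{ii}^{-1/2}\le1$. Thus $\tau_i=|a_i|\Omega_{ii}^{-1/2}\le|a_i|$.

*Lower bound.* We may assume $\tau>0$. Let $I$ index the $m$ largest $\tau_i$. Let $m\to\infty$ slowly enough that $m\le d-n$, $mb\to0$ and $\min_{i\in I}\tau_i\to\tau$. The Schur complement formula gives $(H^{-1})_{ij}=\Omega_{ij}/(a_ia_j)$ for $i,j\in I$. Bounding row sums,
$$\tau_I^{-2}=\|H^{-1}\|\le\frac{1+mb}{\min_{i\in I}\tau_i^2}\longrightarrow\tau^{-2}.$$
By Proposition 4.2, $Z_i=\langle w_i,\theta\rangle/\sigma$ equals $\tau_I/\sigma+\zeta_i$, with independent standard Gaussians $\zeta_i$. Lemma C.1 applies for every $\lambda\in(0,\tau/\sigma)$.

*Upper bound.* Put $B_{ij}=-a_i\Omega_{ij}/\Omega_{ii}$ for $j\ne i$, and $B_{ii}=0$. Then $|B_{ij}|\le b$ and $\|B\|\le1+\|\Omega\|$. The vector
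$$a_ix_i-\sum_jB_{ij}x_j=\frac{a_i}{\Omega_{ii}}\sum_j\Omega_{ij}x_j$$
has norm $\tau_i$. Since $b=o(n^{-1/4})$, Theorem 5.5 applies with bounded $L$ and some $\eta\to0$. The algorithm $q+\mathcal N(0,\sigma^2\mathrm{Id})$ is equivariant and $(\tau/\sigma+o(1))$-GDP, and it has the law (3) on $D$. Validity for this algorithm gives the second condition of Definition 5.1. ∎

### C.3 Proof of Corollary 5.4

We use two standard bounds.

- For $l\le N$, the singular values of an $N\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$ [19].
- A uniform unit vector $x\in\mathbb R^d$ satisfies $\mathbb P(|\langle x,v\rangle|>t\|v\|)\le2e^{-dt^2/2}$ for every fixed $v$ [20].

We apply the first with $t=d^{1/4}$ and the second with $t=d^{-1/3}$, polynomially many times. The failure probabilities are summable, so almost surely all the bounds hold for large $n$.

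*The case $\gamma<1$.* Write $x_i=\xi_i/\|\xi_i\|$ with $\xi_i$ standard Gaussian. The first bound, applied to the whole matrix and to each column, shows that $\|K\|$ and $\|K^{-1}\|$ are bounded. The component of $\xi_i$ orthogonal to the other records is a standard Gaussian in dimension $d-n+1$. Hence $\tau_i\to\sqrt{1-\gamma}$ uniformly in $i$.

The ratio $-\Omega_{ij}/\Omega_{ii}$ is the coefficient of $x_j$ in the projection of $x_i$ onto the span of the other records. It equals $\langle x_i,v_{ij}\rangle$, where $v_{ij}$ is the vector dual to $x_j$ in the family $(x_l)_{l\ne i}$. This vector is independent of $x_i$, and $\|v_{ij}\|^2\le\|K^{-1}\|$ by eigenvalue interlacing. The second bound gives $\max_{i\ne j}|\Omega_{ij}|=O(d^{-1/3})$. Assumption 5.2 holds, and Theorem 5.3 applies.

*The case $\gamma\ge1$.* Fix $\gamma'\in(0,1)$. Cover $[n]$ by a bounded number of blocks of size $\lfloor\gamma'd\rfloor$, allowing overlaps. By the previous case, each block has a matrix $B$ as in Appendix C.2. Form a global $B$ by taking row $i$ from one block containing $i$ and padding it with zeros.

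The norms of $X$ and $B$ are at most the sums of the block norms, so they are bounded. The entries of $B$ are $O(d^{-1/3})$, and the residual norms tend uniformly to $\sqrt{1-\gamma'}$. Theorem 5.5 yields a twin that is $(\mu\sqrt{1-\gamma'}+o(1))$-GDP. Letting $\gamma'\uparrow1$ along a sequence shows that the certifiable level is $0$. ∎

## Appendix D: Proof of Theorem 6.1

*Part 1.* Let $\mathcal A$ be equivariant. For a dataset $Y$, let $k(Y)$ be its Hamming distance to the orbit of $D$. If $k(Y)\le2t+2$, the nearest orbit point $Y^*$ is unique, because distinct orbit points are at distance at least $4t+5$. Define
$$\chi(0)=1,\qquad\chi(k)=\frac1{1+e^{\varepsilon(k-t-1)}}\quad(1\le k\le2t+1),\qquad\chi(k)=0\quad(k\ge2t+2).$$
Let $\mathcal A'(Y)$ output $\mathcal A(Y^*)$ with probability $\chi(k(Y))$, and $\mathcal A(\bot,\dots,\bot)$ otherwise. This algorithm is equivariant and has the same law as $\mathcal A$ on $D$.

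Let $Y,Y'$ be adjacent, so that their distances $k,k'$ differ by at most one. If both are at least $2t+2$, the output laws agree. Otherwise their nearest orbit points are within distance $k+k'+1\le4t+4$, so they coincide. The two outputs are then the same randomized function of Bernoulli variables with parameters $\chi(k)$ and $\chi(k')$.

Consecutive values of $\chi$ either have odds in ratio $e^\varepsilon$ or differ by $1/(1+e^{\varepsilon t})\le\delta$. Thus $\mathcal A'$ is $(\varepsilon,\delta)$-DP. A $p$-valid audit rejects it, and therefore $\mathcal A$, with probability at most $p$ on $D$.

*Part 2.* Let $I$ be a set of $\Delta=\Delta(D)$ slots that is exactly the set moved by some $g$. Let $V$ be the orthogonal complement of the span of the other records. A record in $I$ has a nonzero component in $V$, since otherwise $g$ would fix it. The space $V$ also contains a nonzero vector orthogonal to all records. Hence $\dim V\ge2$, and the orbit of $D$ under $O(V)$ is infinite.

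Let $\mathcal A'$ be any equivariant $(\varepsilon,\delta)$-DP algorithm whose outputs are datasets. When the slots of $I$ are emptied, its output law is $O(V)$-invariant, so it gives probability zero to the point $D$. Refilling the $\Delta$ slots one at a time yields
$$\mathbb P(\mathcal A'(D)=D)\le\delta\sum_{j=0}^{\Delta-1}e^{\varepsilon j}\le p.$$
The audit that rejects only on this dataset, and only when $\theta=D$, is therefore $p$-valid. On $D$, it always rejects the algorithm that publishes its input. ∎
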